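\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Optimal thermodynamic capacity of Blume-Emery-Griffiths and other multi-state neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many random patterns a fully connected network can place lower in energy than every configuration uncorrelated with them, when the pair couplings may be any function of the patterns. For Blume-Emery-Griffiths (BEG) networks with pattern activity $1/2\le a\le4/5$ the optimal loading is exactly $1$. For general three-state pair interactions it is exactly $2$ in the same range. As $a\to0$ the BEG optimum is asymptotic to $1/(2a\ln(1/a))$. For uniform $Q$-state patterns and general pair interactions the optimum is asymptotic to $Q^2/(4\ln Q)$ as $Q\to\infty$. Both limits amount to half a nat per coupling. As $a\to0$, the Hamiltonian derived from the mutual information reaches the BEG optimum to leading order if the neural activity is held at $a$, and no other fixed ratio of its two terms does. The proofs use no replica assumption.
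\end{abstract}

\section{Introduction}

The BEG neural network was obtained by maximizing a mutual information, and was proposed as the best Hamiltonian for three-state neurons \cite{DK,BV1}. Boll\'e and Verbeiren \cite{BV} tested this proposal in replica-symmetric theory. One of their measures is the thermodynamic capacity, the loading up to which retrieval states lie below spin-glass states. At zero temperature they found $0.030$ for pattern activity $a=1/2$ and $0.053$ for $a=2/3$. They also found that the latter value increases when the biquadratic term is given less weight than the information principle prescribes. As a cause they suggested that the derivation takes the neural activity to be $a$, which the network does not enforce.

To decide whether a Hamiltonian is optimal, one needs the best capacity that any couplings can reach. For local stability this is Gardner's problem \cite{Ga}, treated by replicas for Potts and BEG neurons in \cite{NR,BPS}. For global stability we know of no corresponding result on multi-state networks. Rigorous work has dealt with given rules, for example the fixed points of the sparse BEG network \cite{HL} and the free energy of the Hopfield model \cite{Ali}. The closest results concern the projection rule \cite{KS}, whose ground states for two-state neurons were determined by Odlyzko \cite{Od}, and faces of the cut polytope spanned by random vertices \cite{Tr}. These are constructions. An upper bound must deal with order $N^2$ couplings chosen after the patterns are seen, each choice defining a different spin glass.

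We work at zero temperature and compare the energies of the patterns themselves with those of configurations having small overlap with every pattern. For any alphabet and pattern distribution we obtain an explicit lower bound on the optimal capacity, and a finite-dimensional criterion for an upper bound. For ternary patterns with $1/2\le a\le4/5$, which covers the three activities studied at finite loading in \cite{BV}, the bounds coincide. They also agree to leading order at low activity and for many states, where the optimum is half a nat of stored information per coupling. That number is familiar from calculations on sparse memories \cite{Ga,Pa}. Here it is proved for global stability and for all learning rules.

Finally, we confirm the suggestion of \cite{BV} in the limit $a\to0$. With the neural activity held at $a$, the mutual information Hamiltonian is asymptotically optimal among all BEG Hamiltonians, and its prescribed weight is the only fixed one with this property.

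Section \ref{s:model} defines the problem. Section \ref{s:bounds} proves the general bounds, and section \ref{s:res} evaluates them and treats the Hebb rule. Section \ref{s:end} contains concluding remarks. A second-moment estimate is proved in the appendix.

\section{The model}\label{s:model}

Each of $N$ neurons takes one of $Q$ values. There are $p$ patterns, with $p/N\to\alpha$. Their entries $\xi_i^\mu$ are independent, with a law $\rho$ of full support and entropy $S$ in nats. The limit $N\to\infty$ is always taken first, and ``whp'' means with probability tending to one.

Choose a map $\Phi$ from the alphabet to $\R^{Q-1}$ with mean zero and identity covariance under $\rho$. Split it into $k$ \emph{channels} $\Phi_c$ of dimension $d$, so that $kd=Q-1$. Put
\[
n=Nd,\qquad D=kn,\qquad \kappa=\alpha/d .
\]
A configuration $\sigma$ gives the vector $s=(\Phi(\sigma_i))_i\in\R^D$, with channel parts $s_c\in\R^n$. Overlaps are $q_c(\sigma,\sigma')=s_c\cdot s_c'/n$. The admissible Hamiltonians are
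\begin{equation}\label{class}
H(\sigma)=\mathrm{const}+b\cdot s+s^TMs ,
\end{equation}
where $M$ is symmetric and has nonzero entries only between different sites in the same channel. Arbitrary single-site terms are of this form. The coefficients may depend on the patterns in any way.

The \emph{full class}, $k=1$ and $d=Q-1$, contains all pair Hamiltonians. The \emph{BEG class} has $\rho(\pm1)=a/2$, $\rho(0)=1-a$, $k=2$, $d=1$ and
\[
\Phi_1=\sigma/\sqrt a,\qquad \Phi_2=(\sigma^2-a)/\sqrt{a(1-a)} .
\]
It consists of all sums of terms $J_{ij}\sigma_i\sigma_j$, terms $K_{ij}\sigma_i^2\sigma_j^2$ and single-site terms. Up to $o(1)$, the overlaps $q_1,q_2$ with a pattern are the order parameters $m,l$ of \cite{BV}.

Call $\sigma$ \emph{$\eta$-uncorrelated} if, for every $\mu$, all entries of the matrix $N^{-1}\sum_i\Phi(\sigma_i)\Phi(\xi_i^\mu)^T$ have modulus at most $\eta$. These are the spin-glass configurations. A loading $\alpha$ is \emph{attainable} if, for some $\eta>0$, there is whp an admissible $H$ with
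\[
\max_\mu H(\xi^\mu)<\min\{H(\sigma):\sigma\text{ is $\eta$-uncorrelated}\}.
\]
The \emph{optimal thermodynamic capacity} $\alpha_F$ is the supremum of the attainable loadings.

Let $X_c$ have columns $s_c(\xi^\mu)/\sqrt p$. Put $W_c=X_cX_c^T$, $X=\bigoplus_cX_c$, $W=\bigoplus_cW_c$ and $\bar s=p^{-1}\sum_\mu s(\xi^\mu)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Integrals $\int$ are over $\lambda$ with the Marchenko-Pastur law of mean $1$ and variance $1/\kappa$. Constants $C$ may change from line to line. Unless indicated otherwise they depend only on $\rho$, $\alpha$ and the parameter $\theta$ introduced below.

We use two concentration inequalities. Talagrand's inequality \cite{Ta} states that a vector $\zeta$ with independent bounded blocks satisfies
\[
\E\exp\big(\mathrm{dist}(\zeta,\mathrm{conv}\,G)^2/C\big)\le1/\Pr(\zeta\in G).
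\]
Hence convex Lipschitz functions of $\zeta$ have sub-Gaussian tails. Next, let $Z$ be a function of independent variables, let $Z^{(j)}$ be its value after resampling the $j$th, and let $V_+$ be the mean of $\sum_j(Z-Z^{(j)})_+^2$ over the resampling. Theorem 2 of \cite{BLM} gives, for $t>0$,
\begin{equation}\label{blm}
\E e^{t(Z-\E Z)}\le\E e^{2t^2V_+}.
\end{equation}

We also need three standard facts.
\begin{itemize}
\item[(F1)] The spectral law of $W_c$ and its second moment converge in probability to those of the Marchenko-Pastur law \cite{BZ}. For fixed $t>0$ and large $N$, the bounds $\|W\|\le C$, $|\tr W_c-n|\le tN$ and $\tr W_c^2\le n(1+1/\kappa)+tN$ fail with probability at most $e^{-N}$. The last bound is Talagrand's inequality for the Schatten $4$-norm of $X_c$.
\item[(F2)] Whp $|\bar s|\le C$. For each $\eta>0$ there is $\delta>0$ such that whp $\|W_{BB}-1\|\le\eta$ and $|\bar s_B|\le\eta$ for all sets $B$ of at most $\delta N$ sites. This follows from Bernstein's inequality and a net.
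\item[(F3)] If $\kappa>1$, then whp $W_c-\bar s_c\bar s_c^T\succeq1/C$.
\end{itemize}
For (F3) we recall the argument of \cite{LPRT}. One bounds $\sum_\mu(w_0+w\cdot s_c(\xi^\mu))^2$ from below over unit vectors $(w_0,w)$. For a fixed vector the sum exceeds $p/C$ outside probability $e^{-p/C}$, by the Paley-Zygmund inequality. A net then covers the vectors within $\delta$ of one supported on $\delta N$ sites. For any other vector, the Berry-Esseen theorem bounds the probability that a given term is below $t^2$ by $C_\delta t+o(1)$. So $(n+p)/2$ terms are that small with probability at most $2^p(C_\delta t)^{(n+p)/2}$. For small $t$ this beats a net of size $(C/t)^{n+1}$.

\section{Bounds on the optimal capacity}\label{s:bounds}

For $\kappa>1$ let
\[
F(\kappa)=-\int\ln\lambda=1+(\kappa-1)\ln(1-1/\kappa).
\]
This decreases from $1$ to $0$ and is asymptotic to $1/(2\kappa)$. Define $\alpha_-=d$ if $S\ge kd/2$. Otherwise define it by
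\begin{equation}\label{alphaminus}
S=\frac{kd}2F(\alpha_-/d).
\end{equation}

For the upper bound let $\kappa>1$, and let $\theta\ge0$ be such that $g(\lambda)=1+\theta(\lambda-1)$ is positive on the Marchenko-Pastur support. Put $\Gamma=\int\ln g$ and $v=\int g^2$. For $|q|<1$, a real $t$ and a continuous function $P(\lambda)>|t|$, consider
\begin{equation}\label{test}
\int\Big(Pg-1-\tfrac12\ln\big(g^2(P^2-t^2)\big)\Big)-tq-\tfrac12\ln(1-q^2).
\end{equation}
Let $E_\theta(q)$ be the infimum of (\ref{test}) over $P$ and $t$, truncated to $[0,-\Gamma/2]$, and let $E_\theta(\pm1)=-\Gamma/2$. This function is upper semicontinuous in $(\theta,q)$.

For a coupling $\pi$ of $\rho$ with itself, let $I(\pi)$ be its mutual information and $q_c=\E_\pi\Phi_c(\sigma)\cdot\Phi_c(\sigma')/d$. The criterion at $\theta=(\theta_1,\dots,\theta_k)$ is
\begin{equation}\label{crit}
I(\pi)>d\sum_cE_{\theta_c}(q_c)\qquad\text{for all $\pi$ with }q\ne0 .
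\end{equation}

\begin{theorem}\label{t:main}
For every alphabet, law $\rho$ and class (\ref{class}):
\begin{enumerate}
\item[(a)] Every $\alpha<\alpha_-$ is attainable.
\item[(b)] Suppose $\alpha>d$ and (\ref{crit}) holds with all $\theta_c=1$. Then for each $\eta_0>0$, whp every nonconstant admissible $H$ has an $\eta_0$-uncorrelated configuration with $H(\sigma)<p^{-1}\sum_\mu H(\xi^\mu)$. In particular $\alpha$ is not attainable.
\end{enumerate}
\end{theorem}

The criterion always holds near $q=0$. Indeed, $P=1/g$ and $t=q/v$ give
\begin{equation}\label{loc1}
E_\theta(q)\le(1-1/v)q^2/2+Cq^4 .
\end{equation}
The variational formula for relative entropy, with test function $\sum_cq_c\Phi_c(\sigma)\cdot\Phi_c(\sigma')$, gives $I\ge d|q|^2/2-C|q|^3$. Therefore
\begin{equation}\label{loc2}
I(\pi)-d\sum_cE_{\theta_c}(q_c)\ge d\sum_c\frac{q_c^2}{2v_c}-C|q|^3 .
\end{equation}
By this bound and compactness, (\ref{crit}) is an open condition on $\theta$.

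\subsection{The lower bound}

\begin{proof}[Proof of theorem \ref{t:main}(a)]
Since $\alpha<\alpha_-$, we can fix $\tau>0$ with
\begin{equation}\label{neg}
S+\frac{kd}2\int\ln(\lambda+\tau)<0 .
\end{equation}
For $\kappa<1$ this uses the atom at zero. Take
\[
H(\sigma)=s^T(W+\tau)^{-1}s+\frac KN\Big|\sum_i\Phi(\sigma_i)\Big|^2 .
\]
By the Sherman-Morrison formula and Talagrand's inequality, whp the first term has the same value on all patterns up to $o(N)$. Its average over them is $\tr W(W+\tau)^{-1}\le D$. Thus $\max_\mu H(\xi^\mu)\le D+o(N)$.

Given $\omega>0$, a large $K$ disposes of all $\sigma$ with $|\sum_i\Phi(\sigma_i)|>\omega N$. The others satisfy $|s_c|^2=n+O(\omega N)$. Given $\omega'>0$, there are at most $e^{N(S+\omega')}$ of them if $\omega$ is small.

Let $\varrho$ be the centred Gaussian density with covariance $W+\tau$. We claim that for each remaining $\sigma$, if $\omega$ and $\eta$ are small,
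\begin{equation}\label{dens}
\E\big[\varrho(s);\ \sigma\text{ is $\eta$-uncorrelated},\ \|W\|\le C\big]\le(2\pi e)^{-D/2}e^{\omega'N}.
\end{equation}
Write $\varrho(s)=\E_z\prod_i\varphi_\tau(s_i-(Xz)_i)$, where $z\in\R^{kp}$ is standard Gaussian and $\varphi_\tau$ is the Gaussian density of variance $\tau$. The region $|z|^2>C_\tau N$ is negligible.

For any other $z$ we separate the condensed patterns, as in \cite{Ali}. Condition on the at most $C_\tau/\delta^2$ patterns with $|z_\mu|>\delta\sqrt p$, and let $y$ be $s$ minus their contribution to $Xz$. From the event in (\ref{dens}) we keep only the consequences
\[
|y|^2\le C_\tau N,\qquad y_c\cdot s_c\ge|s_c|^2-C_\tau\eta N/\delta .
\]
The average over the other patterns then factorizes over sites. By Lindeberg replacement, site $i$ contributes at most $\prod_c\varphi_{V_c}(y_{i,c})+C_\tau\delta$, where $V_c\in[\tau,C_\tau]$ does not depend on $i$.

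At most $C_\tau N/T^2$ sites have $|y_i|>T$, and each contributes at most $C_\tau$. On the other sites the error $C_\tau\delta$ is relatively small once $\delta$ is small. By Cauchy-Schwarz, the sum of $|y_{i,c}|^2$ over them is at least $n-C_\tau N(\omega+1/T+\eta/\delta)$. Since $(2\pi V)^{-1/2}e^{-1/(2V)}\le(2\pi e)^{-1/2}$, we obtain (\ref{dens}) by choosing $\omega,T,\delta,\eta$ in this order.

Sum (\ref{dens}) over $\sigma$ and apply Markov's inequality. Whp all remaining uncorrelated configurations satisfy
\[
s^T(W+\tau)^{-1}s\ge D-2NS-\ln\det(W+\tau)-6\omega'N .
\]
By (F1) and (\ref{neg}), this exceeds $D$ by a positive multiple of $N$ when $\omega'$ is small.
\end{proof}

\subsection{Couplings without large eigenvalues}

For the upper bound we construct spin-glass configurations whose correlations slightly exaggerate those of the patterns. Any Hamiltonian that favours the patterns then favours these configurations more. The target correlation matrix is
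\[
W^\theta=\bigoplus_c\big(1+\theta_c(W_c-1)\big).
\]
Call a law $\nu$ on configurations \emph{$\eta$-diffuse} if $\nu(w\cdot s\ge\eta N)\le N^{-2}$ whenever $|w|^2\le N$. Whatever the patterns, a sample from such a law is $C\eta$-uncorrelated with probability $1-o(1)$. Brackets denote averages under $\nu$.

\begin{proposition}\label{p:bulk}
Assume (\ref{crit}) at $\theta$. Fix $\eta\in(0,1)$ and $L\ge1$, and let $N$ be large. For every nonrandom set $\Omega$ with $\rho^{\otimes N}(\Omega)\ge1/2$, the following holds outside probability $2\exp(-\eta^2N^2/(CL))$. For every symmetric $M$ with $\|M\|\le L/N$ and $\|M\|_*\le1$ there is an $\eta$-diffuse law on $\Omega$ with
\[
\langle s^TMs\rangle\le\tr MW^\theta+\eta .
\]
\end{proposition}

\begin{proof}
Let $Z=\sup_M\big[\inf_\nu\langle s^TMs\rangle-\tr MW^\theta\big]$, over the matrices and laws just described. The infimum does not depend on the patterns. The appendix shows that for every $\omega>0$ and large $N$, uniformly in $\Omega$,
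\begin{equation}\label{second}
\Pr(Z\le\eta/4)\ge e^{-\omega N}.
\end{equation}
Changing one pattern changes $Z$ by at most $CL/N$. The bounded differences inequality and (\ref{second}) therefore give $\E Z\le\eta/2$.

Now let $Y=\sup_M\|MX\|_F$. Resampling $\xi_i^\mu$ lowers $Z$ by at most $C|(MX)_{i\mu}|/\sqrt p+C\|M_{ii}\|/p$, where $M$ is a maximizer. Since $\|M\|_F^2\le L/N$, we have $\E Y\le C\sqrt{L/N}$ and
\[
V_+\le CL/N^2+C(Y-\E Y)^2/p .
\]
As a function of the vectors $\Phi(\xi_i^\mu)$, the quantity $Y$ is convex and $L/(N\sqrt p)$-Lipschitz. Hence $\E\exp((Y-\E Y)^2N^2p/(CL^2))\le2$. Apply (\ref{blm}) with $t=\eta N^2/(C'L)$ and $C'$ large. It gives $\E e^{t(Z-\E Z)}\le2e^{Ct^2L/N^2}$, and Markov's inequality bounds $\Pr(Z\ge\eta)$ as claimed.
\end{proof}

\subsection{Arbitrary couplings}

A few large eigenvalues of $M$ could amplify small errors in the correlations. We treat them by restricting the set $\Omega$. The rate $N^2/L$ in proposition \ref{p:bulk} permits a union bound over all the restrictions needed.

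\begin{proof}[Proof of theorem \ref{t:main}(b)]
Take all $\theta_c=1+\epsilon$ and put $m=(1+\epsilon)\bar s$. By openness of (\ref{crit}), (F2) and (F3), we can fix $\epsilon>0$ so that (\ref{crit}) holds and whp
\[
\Sigma=W^\theta-\bigoplus_cm_cm_c^T\succeq0 .
\]
Below, $\eta$ is small and $\delta$ is sufficiently small in terms of $\eta$.

Let $\K$ be the simplex spanned by the values of $\Phi$. It contains a cube $[-3r_0,3r_0]^{Q-1}$. Each $x\in\K^N$ is the mean of $s$ under the product law $P_x$ with density $\prod_i(1+x_i\cdot\Phi(\sigma_i))$ relative to $\rho^{\otimes N}$. The relative entropy of $P_x$ is at most $|x|^2$.

Shift and rescale $H$ to
\[
f=1+b\cdot s+s^TMs,\qquad \min f=0 ,
\]
and let $\bar f$ be its average over the patterns. The same polynomial at $x\in\K^N$ is the mean of $f$ under $P_x$, so it is nonnegative.

\medskip\noindent\emph{Step 1: norms.} We use Gaussian rounding \cite{Ne}. Let $U$ be symmetric with zero diagonal and $\|U\|\le1/2$. The entrywise sine of $\pi U/2$ has norm at most $\sinh(\pi/4)<1$. So there is a Gaussian vector with covariance $1+\sin(\pi U/2)$, and its signs have covariance $1+U$. Evaluating $f$ at $r_0$ times these signs gives $1+r_0^2\tr MU\ge0$.

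Take for $U$ the off-diagonal part of the spectral function $-\mathrm{sign}(M)/4$. Then $\|M\|_*\le C$. Evaluating $f$ at $-r_0b/|b|$ gives $|b|\le C$.

\medskip\noindent\emph{Step 2: a scale.} Let $N_j$ count the eigenvalues of $M$ of modulus above $2^j/N$. We have $\sum_{j\ge1}2^jN_j\le CN$, while $\sum1/j$ diverges. So some $j\le j_0(\delta)$ has $N_j\le\delta N/(j2^j)$. Put
\[
L=2^j,\qquad r=\lceil\delta N/(jL)\rceil+1 .
\]
Write $M=M_0+M_1$, where $M_0$ carries these $N_j$ eigenvalues. Define $f_0(x)=b\cdot x+x^TM_0x$, $A=|M_0|+bb^T$ and $|x|_A^2=x^TAx$. Then $A$ has rank at most $r$ and trace at most $C$, and
\begin{equation}\label{lip}
f_0(x+e)\le f_0(x)+|e|_A+2|x|_A|e|_A+|e|_A^2 .
\end{equation}

\medskip\noindent\emph{Step 3: a short vector for $f_0$.} We find $x^*\in\K^N$ with
\begin{equation}\label{short}
f_0(x^*)+\eta|x^*|_A^2\le b\cdot m+\tr M_0W^\theta+C\eta,\qquad |x^*|^2\le Cr/\eta^5 .
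\end{equation}
Let $B$ be the set of sites with $\tr A_{ii}>\eta^4/r$, so that $|B|\le Cr/\eta^4$. By (F2), $\|\Sigma_{BB}-1\|+|m_B|\le C\eta$, and all entries of $m$ have modulus below $r_0$.

Factor $\Sigma=TT^T$ with $T_{BB}=\Sigma_{BB}^{1/2}$ and $T_{BB^c}=0$. Let $\zeta=s(\sigma)$ with $\sigma\sim\rho^{\otimes N}$, and put $y=m+T\zeta$. Since $M_0$ does not mix channels,
\[
\E f_0(y)=b\cdot m+\tr M_0W^\theta,\qquad \E|y|_A^2\le C .
\]

Let $\Pi$ project on the eigenvectors of $A_{B^cB^c}$ with eigenvalue at least $\eta^2/r$. Its rank is at most $r$, its diagonal entries are at most $\eta^2$, and $\tr A_{B^cB^c}(1-\Pi)\le\eta^2$. Write $u=\Pi(T\zeta)_{B^c}=U\zeta$. Then $\|U\|\le C$, and the rows of $U$ have norm at most $C\eta$. With $\phi(u)=r_0\sin(u/r_0)$ applied entrywise, define
\[
x_B=\zeta_B,\qquad x_{B^c}=m_{B^c}+\phi(u)-\E\phi(u).
\]
This vector lies in $\K^N$, and $\E|x|^2\le Cr/\eta^4$.

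Put $\chi(u)=u-\phi(u)$. The difference $y-x$ is the sum of its part on $B$, the vector $(1-\Pi)(T\zeta)_{B^c}$, and $\chi(u)-\E\chi(u)$. The first two have mean square $A$-norm at most $C\eta^2$. For the third, use $|\chi'(u)|\le C|u|$ and $|\chi''|\le C$. Resampling $\zeta_i$ changes $\sum_lw_l\chi(u_l)$ by at most
\[
C\Big|\sum_lw_l\chi'(u_l)U_{li}\Big|+C\sum_l|w_l||U_{li}|^2 .
\]
Squaring and summing over $i$, the Efron-Stein inequality bounds its variance by $C\eta^2|w|^2$. Hence $\E|y-x|_A^2\le C\eta^2$.

By (\ref{lip}), some realization $x^*$ of $x$ satisfies the first inequality in (\ref{short}) with $\eta^5|x^*|^2/r$ added on the left. Positivity of $f$ gives $f_0(x^*)\ge-1-L|x^*|^2/N$, and $L/N\le2\delta/r$. The second inequality follows.

\medskip\noindent\emph{Step 4: the sets $\Omega$.} For an $r\times D$ matrix $R$ with $\|R\|_F\le C$, and $\tilde x\in\K^N$ with $|\tilde x|^2\le Cr/\eta^5$, let $\Omega(R,\tilde x)$ be the set of $\sigma$ for which some $x(\sigma)\in\K^N$ satisfies
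\begin{equation}\label{omega}
|R(x(\sigma)-\tilde x)|\le\eta,\qquad |x(\sigma)-s(\sigma)|^2\le C'r/\eta^5 .
\end{equation}
We claim that this set has $\rho^{\otimes N}$-measure at least $1/2$ if $C'$ is large.

Partition $\R^r$ into cubes of diameter $\eta$. Let $J$ index the cube containing $R(s-\tilde x)$, and let $G_J$ be the set of configuration vectors with index $J$. Under $P_{\tilde x}$ the vector $R(s-\tilde x)$ has bounded mean square, so $J$ has entropy at most $Cr\ln(C/\eta)$. Adding the relative entropy of $P_{\tilde x}$ gives
\[
\E_J\ln\big(1/\rho^{\otimes N}(G_J)\big)\le Cr/\eta^5 .
\]
Let $x_J(\sigma)$ be the point of $\mathrm{conv}\,G_J$ nearest to $s(\sigma)$, and put $x(\sigma)=\E_Jx_J(\sigma)$. The first condition in (\ref{omega}) holds because $x_J$ and the conditional mean of $s$ given $J$ are mapped into the same cube. The second holds with probability at least $1/2$, by Talagrand's, Jensen's and Markov's inequalities. This proves the claim.

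A small nonrandom family of pairs $(R,\tilde x)$ suffices. Write $A=R_0^TR_0$ and round the entries of $R_0$, independently and without bias, to a grid of mesh $\eta/(CN)$. Some outcome $R$ has $\|R-R_0\|\le\eta/\sqrt N$. Take $\tilde x$ within $\eta$ of $x^*$ in a fixed net of $\K^N$. Then (\ref{omega}) implies $|x(\sigma)-x^*|_A\le C\eta$. By a volume bound, the logarithm of the number of pairs is at most
\[
CrN\ln\frac N{r\eta}+o(N^2)\le C\delta\ln\frac1{\delta\eta}\cdot\frac{N^2}L .
\]
For small $\delta$, proposition \ref{p:bulk}, rescaled to nuclear norm $C$, therefore holds whp for all these sets and all $j\le j_0$ at once.

\medskip\noindent\emph{Step 5: conclusion.} Apply the proposition to $M'=M_1+\eta|M_1|$. For $x=x(\sigma)$,
\[
x^TM_1x\le s^TM's+\frac{2L}{\eta N}|x-s|^2\le s^TM's+\eta .
\]
Combine this with (\ref{lip}), (\ref{short}) and $\tr M=0$. We obtain a diffuse law with
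\begin{equation}\label{beyond}
\langle f(x(\sigma))\rangle\le1+b\cdot m+\tr MW^\theta+C\eta=\bar f-\epsilon(1-\bar f)+C\eta .
\end{equation}
Draw $\sigma$ from this law and then $\sigma'$ from $P_{x(\sigma)}$. Since $|x-s|\le\eta\sqrt N$, Hoeffding's inequality shows that $\sigma'$ is $C\eta$-uncorrelated with probability $1-o(1)$. As $f\ge0$, some such $\sigma'$ has $f(\sigma')$ at most $1+o(1)$ times (\ref{beyond}).

Fix $\tau>0$ small in terms of $\eta_0$ and $r_0$, and take $\eta\ll\epsilon\tau^2$. If $\bar f\le1-\tau^2/2$, then $f(\sigma')<\bar f$. Otherwise let $s^*$ be the vector of a ground state. One of the points $x=\pm\tau s^*\in\K^N$ has $f(x)\le1-\tau^2$. Sampling from $P_x$ gives, in the same way, a $C\tau$-uncorrelated configuration below $\bar f$.
\end{proof}

\section{Capacities and the Hebb rule}\label{s:res}

\subsection{Intermediate activity}

\begin{theorem}\label{t:tern}
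For ternary patterns with $1/2\le a\le4/5$, one has $\alpha_F=1$ in the BEG class and $\alpha_F=2$ in the full class.
\end{theorem}

Put $\psi(q)=(1-\sqrt{1-q^2})/2$, and let $h$ be the binary entropy function.

\begin{lemma}\label{l:psi}
For every $\kappa>1$, $E_1(q)\le\psi(q)$.
\end{lemma}

\begin{proof}
At $q=\pm1$ this says $F\le1$. For $0<x\le2$ define $z(x)$ by $x=\int\lambda/(1+z\lambda)$, with $1+z\lambda>0$ on the support. The Marchenko-Pastur equation reads $x=(1-zx)(1-zx/\kappa)$, and a solution exists for all $x<(1+\sqrt\kappa)(1+1/\sqrt\kappa)$.

The function $\Psi(x)=zx-\int\ln(1+z\lambda)-\ln x$ has $\Psi(1)=0$ and $\Psi'=-1/(1-zx/\kappa)$. The factor $1-zx/\kappa$ lies between $1$ and $\sqrt x$, so $\Psi(x)\le2(1-\sqrt x)$.

In (\ref{test}) choose $P\mp t=y\,[1/\lambda+z(y(1\pm q))]$ with $0<y\le1$. The result is
\[
y-1+\tfrac12\sum_\pm\Psi(y(1\pm q))\le y+1-\sqrt y\,\big(\sqrt{1+q}+\sqrt{1-q}\big).
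\]
The minimum of the right side over $y$ is $\psi(q)$.
\end{proof}

\begin{lemma}\label{l:info}
For the BEG channels with $1/2\le a\le4/5$, $I(\pi)>\psi(q_1)+\psi(q_2)$ whenever $q\ne0$.
\end{lemma}

\begin{proof}
We have $h(x)=\Theta(4x(1-x))$, where
\[
\Theta(z)=\sum_{j\ge1}\frac{1-(1-z)^j}{2j(2j-1)},\qquad
z\Theta'(z)=\sum_{j\ge1}\frac{1-(1-z)^j}{(2j-1)(2j+1)}\ge\frac{\Theta(z)}2 .
\]
So $\Theta$ is concave and increasing, and $\Theta(z)/\sqrt z$ is increasing. The mean conditional variance of $\sigma^2$ given $\sigma'^2$ is $a(1-a)(1-q_2^2)$. Its conditional entropy is therefore at most $h(a)\sqrt{1-q_2^2}$.

Both neurons are active with probability $au$, where $u=a+(1-a)q_2$. Let $r$ be the mean of $\sigma\sigma'$ on that event, so that $q_1=ur$. The chain rule and the same inequality for $\Theta$ give
\[
I(\pi)\ge2h(a)\psi(q_2)+\beta u\psi(r),\qquad \beta=2a\ln2 .
\]
In the stated range $h(a)>0.5003$ and $S=h(a)+\beta/2>1.0397$. If $u\le\beta$, the lemma follows from $\psi(ur)\le u^2\psi(r)$. The inequality is strict for $q_2=0$ as well, since then $u=a<\beta$.

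Suppose $u>\beta$. Put $x=\sqrt{1-u^2}$, $x_0=\sqrt{1-\beta^2}$ and $t=\sqrt{1-q_2^2}$. Here $q_2>2\ln2-1$, so $t<0.923$. By Cauchy-Schwarz, and then convexity in $x\in[0,x_0]$,
\[
2\psi(ur)-2\beta u\psi(r)\le1-\beta\sqrt{1-x^2}-xx_0\le(1-\beta)(1-x/x_0).
\]
Also $x^2=(1-u)(1+u)\ge(1-a)t^2$. With $w=\sqrt{1-a}/x_0$ and $2h(a)-1=1-\beta+2(S-1)$, it suffices to show
\[
2(S-1)(1-t)>(1-\beta)(1-w)t .
\]
This is clear if $w\ge1$. Otherwise $a<0.521$, where $w$ increases with $a$ and exceeds $0.98$. The left side then exceeds $0.079\times0.077>0.006$. The right side is below $0.307\times0.02\times0.923<0.006$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:tern}]
The two lemmas give (\ref{crit}) for the BEG class at every $\kappa>1$. In the full class the overlap is $q=(q_1+q_2)/2$, and $2\psi(q)\le\psi(q_1)+\psi(q_2)$ by convexity. So (\ref{crit}) holds there too. Theorem \ref{t:main} gives $\alpha_F=d$ in both cases.
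\end{proof}

For $\alpha<d$ the projection rule makes all patterns exact ground states of a nonconstant Hamiltonian. By theorem \ref{t:main}(b), the loadings $1$ and $2$ are thus also the thresholds for that property.

The equality $\alpha_F=d$ does need a restriction on $\rho$. For $a\le0.44$ one has $S<1$, and (\ref{alphaminus}) gives $\alpha_F>d$. For $a\ge0.801$ one has $h(a)<1/2$, and theorem \ref{t:main}(a) applied to the variables $\sigma_i^2$ gives $\alpha_F>1$ in the BEG class. That construction is purely quadrupolar: it stores which sites are active and ignores their signs. For uniform patterns in the full class, $\alpha_F>Q-1$ for every $Q\ge4$, since then $\ln Q<(Q-1)/2$.

\subsection{Low activity or many states}

Let one state have probability $1-a$, and each of the other $Q-1$ states probability $a/(Q-1)\le1-a$. We consider the full class as $Q/a\to\infty$, which includes uniform patterns with $Q\to\infty$, and the BEG class as $a\to0$.

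\begin{theorem}\label{t:half}
In both limits $\alpha_F/\alpha_*\to1$, where
\[
\alpha_*=\frac{kd^2}{4S}.
\]
In particular $\alpha_F\sim1/(2a\ln(1/a))$ in the BEG class, and $\alpha_F\sim Q^2/(4\ln Q)$ for uniform patterns in the full class.
\end{theorem}

At loading $\alpha_*$ the patterns carry $kd^2N^2/4$ nats, while there are $kd^2N^2/2$ couplings to leading order. For sparse two-state patterns $\alpha_*$ is one half of Gardner's value for local stability \cite{Ga}.

In the rest of this section constants do not depend on $a$, $Q$ or $\alpha$. Put $\Lambda=\max_{c,\sigma}|\Phi_c(\sigma)|^2$. It equals $(Q-1)/a-1$ in the full class and $1/a$ in the BEG class. In both limits $\Lambda\to\infty$ and $S\sim d\ln\Lambda/\Lambda$.

Under $\rho\otimes\rho$, the variable $\Phi_c(\sigma)\cdot\Phi_c(\sigma')/d$ has mean zero, variance $1/d$ and modulus at most $\Lambda/d$. By Bennett's inequality its rate function at $\pm u$ is at least
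\[
\mathcal B(u)=d\Lambda^{-2}\big[(1+\Lambda u)\ln(1+\Lambda u)-\Lambda u\big].
\]
Now $\mathcal B(u)/(Su)\to1$ uniformly for $u$ in compact subsets of $(0,\infty)$, and $\mathcal B(u)/u^2$ is decreasing. So for fixed small $\epsilon$ and large $\Lambda$,
\begin{equation}\label{ben}
\mathcal B(u)>(1-\epsilon)Su\quad(\epsilon\le u\le2),\qquad
\mathcal B(u)>\frac{Su^2}{2\epsilon}\quad(0<u\le\epsilon).
\end{equation}

\begin{lemma}\label{l:large}
Fix $\delta>0$ and $\theta\ne0$. If $\Lambda$ is large and $d\sum_c\theta_c^2/(4\kappa)\le S/(1+\delta)$, then (\ref{crit}) holds.
\end{lemma}

\begin{proof}
The hypothesis gives $d/\kappa\le CS$, so $\kappa$ is large and $\lambda-1=O(\kappa^{-1/2})$. In (\ref{test}) take $t=q/(1-q^2)$ and
\[
P=\frac1{1-q^2}+\frac{\theta_c(1-\lambda)}{1+q^2}.
\]
Expanding the logarithms gives, uniformly in $q$,
\[
E_{\theta_c}(q)\le\frac{\theta_c^2q^2}{2\kappa(1+q^2)}+C\kappa^{-3/2}\le\frac{\theta_c^2|q|}{4\kappa}+C\kappa^{-3/2}.
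\]
For $|q|\le1/2$, the same $t$ with $P=1/(g(1-q^2))$ gives
\[
E_{\theta_c}(q)\le-\frac12\int\ln\frac{1-q^2g^2}{1-q^2}\le\frac{Cq^2}\kappa .
\]
Let $u=\max_c|q_c|$, so that $I(\pi)\ge\mathcal B(u)$. For $u\ge\epsilon$ the right side of (\ref{crit}) is at most $Su/(1+\delta)+CS\kappa^{-1/2}$. For $u\le\epsilon$ it is at most $CSu^2$. Now use (\ref{ben}) with $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:half}]
Since $S/d\to0$, equation (\ref{alphaminus}) gives $\alpha_-\sim\alpha_*$. Lemma \ref{l:large} with $\theta_c=1$ and theorem \ref{t:main}(b) exclude every $\alpha\ge(1+\delta)\alpha_*$.
\end{proof}

\subsection{The weight of the biquadratic term}

The family examined in \cite{BV} is
\[
H_\gamma=-\frac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j-\frac\gamma2\sum_{i\ne j}K_{ij}\sigma_i^2\sigma_j^2 ,
\]
with
\[
J_{ij}=\frac1{a^2N}\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad
K_{ij}=\frac1{a^2(1-a)^2N}\sum_\mu\big((\xi_i^\mu)^2-a\big)\big((\xi_j^\mu)^2-a\big).
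\]
The information principle prescribes $\gamma=1$. Let $\Omega_a$ be the set of configurations whose fraction of active neurons is within $N^{-1/3}$ of $a$. Whp it contains all patterns.

\begin{theorem}\label{t:hebb}
Fix $\delta\in(0,1)$ and $\gamma\ge0$. Let $a$ be sufficiently small, and $\alpha_*=1/(2S)$.
\begin{enumerate}
\item[(a)] Let $\alpha\le(1-\delta)\alpha_*$. Whp every $\sigma\in\Omega_a$ with $H_1(\sigma)\le\max_\mu H_1(\xi^\mu)$ has overlaps $q_1^2+q_2^2\ge2(1-\delta)$ with some pattern.
\item[(b)] Let
\[
(1+\delta)\frac{(1+\gamma)^2}{2(1+\gamma^2)}\,\alpha_*\le\alpha\le2\alpha_* .
\]
For each $\eta>0$, whp some $\eta$-uncorrelated $\sigma\in\Omega_a$ has $H_\gamma(\sigma)<\min_\mu H_\gamma(\xi^\mu)$.
\end{enumerate}
\end{theorem}

The fraction in (b) is below $1$ unless $\gamma=1$. Part (a) excludes mixture and quadrupolar states as well as spin-glass states.

\begin{proof}
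Whp $W_{ii}\to1$ uniformly in $i$, and $|(W_2-1)\mathbf 1|^2\le2N/\alpha$, where $\mathbf 1$ is the vector of ones. By Cauchy-Schwarz, replacing $\sigma_i^2$ by $\sigma_i^2-a$ changes $H_\gamma$ on $\Omega_a$ by a constant plus $O(N\sqrt{a\alpha})$. Hence, on $\Omega_a$,
\begin{equation}\label{hebb}
H_\gamma=\mathrm{const}-\frac N2\sum_\nu\big[q_1(\sigma,\xi^\nu)^2+\gamma q_2(\sigma,\xi^\nu)^2\big]+O(N\sqrt{a\alpha})+o(N).
\end{equation}
Here $a\alpha\le2a\alpha_*\to0$ as $a\to0$. Whp distinct patterns have overlaps $o(1)$, and $\sum_{\nu\ne\mu}q_c(\xi^\mu,\xi^\nu)^2=\alpha+o(1)$ for all $\mu$ and $c$.

(a) Let $U(\sigma)=\frac12\sum_{\nu,c}q_c(\sigma,\xi^\nu)^2$, and take $\epsilon\ll\delta^2$. It suffices to exclude $\sigma\in\Omega_a$ with $U(\sigma)\ge1+\alpha-\epsilon$ and with $q_1^2+q_2^2<2(1-\delta)$ for every pattern.

For fixed $\sigma$, the variables $u_\nu=\max_c|q_c(\sigma,\xi^\nu)|$ are independent. By Bennett's inequality their tails have the exponents in (\ref{ben}). Let $\mathcal C=\{\nu:u_\nu>\epsilon\}$. Since $|\Omega_a|\le e^{NS+o(N)}$, whp $\sum_{\mathcal C}u_\nu\le1+2\epsilon$ for all $\sigma$. There are then only polynomially many choices of $\mathcal C$ and its overlaps. Fix one.

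Let $\mu\in\mathcal C$ have the largest $u_\mu$, and put
\[
u=u_\mu,\quad w=\sum_{\mathcal C\setminus\{\mu\}}u_\nu,\quad x_c=q_c(\sigma,\xi^\mu)^2,\quad \Delta=1-\frac{x_1+x_2}2 .
\]
Set $u=w=x_c=0$ if $\mathcal C$ is empty. We have $\Delta\ge\max(\delta,1-u^2)$ and $uw\le u(1-u)+2\epsilon\le\Delta/2+2\epsilon$, up to $o(1)$. The event to be excluded implies
\begin{equation}\label{rest}
\frac12\sum_{\nu\notin\mathcal C}\sum_c\big[q_c(\sigma,\xi^\nu)^2-x_cq_c(\xi^\mu,\xi^\nu)^2\big]\ge\alpha\Delta+\Delta-uw-2\epsilon .
\end{equation}

Condition on the patterns in $\mathcal C$. Apply Chernoff's bound with parameter $tN$, where $0<t\le2S$, keeping the restrictions $u_\nu\le\epsilon$. By (\ref{ben}) each exponential factor is bounded in $L^2$. By the central limit theorem its mean converges to
\[
\E\exp\Big(\frac t2\sum_c(G_c^2-x_cG_c'^2)\Big).
\]
Here $(G_c,G_c')$ are independent standard Gaussian pairs with squared correlation $x_c$. The variance of $G_c^2-x_cG_c'^2$ is $2(1-x_c^2)$. So the logarithm of this mean is at most $t\Delta+(1+Ct)t^2(1+u^2)\Delta/2$.

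Choose $t=2S(\Delta-uw)/((1+u^2)\Delta)$. For small $a$, the probability of (\ref{rest}) with these restrictions is at most $\exp(-NS[(1+\delta/2)R-4\epsilon]+o(N))$, where
\[
R=\frac{(\Delta-uw)^2}{(1+u^2)\Delta}\ge\frac{1-u^2-2uw}{1+u^2}\ge1-u-w,\qquad R\ge\frac\delta{18}.
\]
The expected number of offending configurations therefore has exponential rate at most
\[
S\big[1-(1-\epsilon)(u+w)-(1+\delta/2)R+4\epsilon\big]\le S(6\epsilon-\delta^2/36)<0 .
\]

(b) Choose
\[
(\theta_1,\theta_2)=(1+\delta/4)\frac{1+\gamma}{1+\gamma^2}\,(1,\gamma).
\]
Lemma \ref{l:large} applies. Use proposition \ref{p:bulk} on $\Omega_a$, with $M$ a positive multiple of $-(W_1\oplus\gamma W_2)/N$. Since $\tr W_cW_c^\theta/N\to1+\theta_c/\alpha$, it yields an $\eta$-uncorrelated configuration for which the sum in (\ref{hebb}) is at least
\[
\alpha(1+\gamma)+\theta_1+\gamma\theta_2-\delta/8\ge(1+\gamma)(\alpha+1)+\delta/8 .
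\]
For every pattern that sum is $(1+\gamma)(\alpha+1)+o(1)$.
\end{proof}

The activity constraint in (a) can be imposed within the BEG class. The term $N^{-1/4}(\sum_i\sigma_i^2-aN)^2$ is $o(N)$ on the patterns and much larger than $N$ outside $\Omega_a$, and the proof of (a) has a margin of order $N$. Adding this term to $H_1$ thus gives an admissible Hamiltonian that reaches the optimum of theorem \ref{t:half} to leading order.

\section{Concluding remarks}\label{s:end}

The standing of the mutual information Hamiltonian depends on the activity. As $a\to0$, once the neural activity is constrained, no BEG couplings improve on its thermodynamic capacity at leading order. For $1/2\le a\le4/5$ the optimum is $1$, far above the replica-symmetric Hebbian values of \cite{BV}. In both regimes, admitting the mixed couplings $\sigma_i\sigma_j^2$ doubles the optimum.

There is also a statistical consequence. The maximum likelihood estimator in a class (\ref{class}) exists exactly when no nonconstant member has all samples as ground states \cite[theorem 2.2]{BBS}. It therefore exists whp whenever theorem \ref{t:main}(b) applies.

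We have not determined $\alpha_F$ exactly for general $\rho$, for instance for uniform patterns at fixed $Q\ge4$. Our definition also uses the energies of the patterns themselves. Allowing retrieval states with a finite fraction of errors, or a positive temperature, leads to further optimization problems that we leave open.

\begin{thebibliography}{99}
\bibitem{DK} Dominguez D R C and Korutcheva E 2000 \emph{Phys. Rev. E} \textbf{62} 2620
\bibitem{BV1} Boll\'e D and Verbeiren T 2002 \emph{Phys. Lett. A} \textbf{297} 156
\bibitem{BV} Boll\'e D and Verbeiren T 2002 Thermodynamics of fully connected Blume-Emery-Griffiths neural networks, arXiv:cond-mat/0210237
\bibitem{Ga} Gardner E 1988 \emph{J. Phys. A} \textbf{21} 257
\bibitem{NR} Nadal J-P and Rau A 1991 \emph{J. Phys. I France} \textbf{1} 1109
\bibitem{BPS} Boll\'e D, P\'erez Castillo I and Shim G M 2003 \emph{Phys. Rev. E} \textbf{67} 036113
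\bibitem{HL} Heusel J and L\"owe M 2017 The sparse Blume-Emery-Griffiths model of associative memories, arXiv:1711.08626
\bibitem{Ali} Ali A, Boursier J, Chen H-B, Ho F-H, Issa V and Mourrat J-C 2026 Free energy of the Hopfield model, arXiv:2611.03306
\bibitem{KS} Kanter I and Sompolinsky H 1987 \emph{Phys. Rev. A} \textbf{35} 380
\bibitem{Od} Odlyzko A M 1988 \emph{J. Combin. Theory A} \textbf{47} 124
\bibitem{Tr} Tropp J A 2018 \emph{Discrete Comput. Geom.} \textbf{60} 512
\bibitem{Pa} Palm G 1992 \emph{Neural Comput.} \textbf{4} 703
\bibitem{Ta} Talagrand M 1995 \emph{Publ. Math. IH\'ES} \textbf{81} 73
\bibitem{BLM} Boucheron S, Lugosi G and Massart P 2003 \emph{Ann. Probab.} \textbf{31} 1583
\bibitem{BZ} Bai Z and Zhou W 2008 \emph{Statist. Sinica} \textbf{18} 425
\bibitem{LPRT} Litvak A E, Pajor A, Rudelson M and Tomczak-Jaegermann N 2005 \emph{Adv. Math.} \textbf{195} 491
\bibitem{Ne} Nesterov Yu 1998 \emph{Optim. Methods Softw.} \textbf{9} 141
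\bibitem{BBS} Bogdan K, Bosy M and Skalski T 2019 Maximum likelihood estimation for discrete exponential families and random graphs, arXiv:1911.13143
\bibitem{BS} Bhattacharya B B and Sen S 2016 \emph{J. Stat. Phys.} \textbf{162} 63
\bibitem{Ch} Chatterjee S 2006 \emph{Ann. Probab.} \textbf{34} 2061
\bibitem{GZ} Guionnet A and Zeitouni O 2000 \emph{Electron. Commun. Probab.} \textbf{5} 119
\end{thebibliography}

\appendix
\section{The second-moment estimate}

We prove (\ref{second}). The Gaussian computation is of the kind used for orthogonally invariant spin glasses \cite{BS}. We transfer it to discrete patterns by Lindeberg's method \cite{Ch}, after replacing indicator functions by weights with bounded logarithmic derivatives.

\subsection{Gaussian patterns}

Fix one channel, with its $g$ and $\Gamma$, and a continuous function $e\ge E_\theta$. Let $X$ be $n\times p$ with independent $\mathcal N(0,1/p)$ entries. A unit vector $u$ is \emph{$(\ell,\tau)$-tuned} if
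\[
\Big|u^T(XX^T)^ju-\int\lambda^jg\Big|\le\tau\qquad(1\le j\le\ell).
\]

\begin{lemma}\label{l:gauss}
(i) For all $\ell,\tau$, the probability that $u$ is tuned and $\|X\|\le3$ is at least $e^{n\Gamma/2-o(n)}$.

(ii) For each $\omega>0$ there are $\ell,\tau$ such that, for large $n$, any two unit vectors $u,u'$ are both tuned with probability at most $e^{n(\Gamma+e(u\cdot u')+\omega)}$.
\end{lemma}

\begin{proof}
(i) Condition on a typical spectrum $(\lambda_j)$. In the eigenbasis, $u$ is a normalized standard Gaussian vector. Give its $j$th coordinate variance $g(\lambda_j)$ instead. Then $u$ is tuned whp, and the change of measure has relative entropy $-n\Gamma/2+o(n)$.

(ii) If the assertion fails, it fails along a sequence with $n,\ell\to\infty$, $\tau\to0$ and $u\cdot u'\to q$. The spectral measures of tuned vectors then converge weakly to $g$ times the Marchenko-Pastur law. Deviations of the empirical spectral law are superexponentially rare in $n$ \cite{GZ}, so we condition on spectra whose laws converge.

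Suppose $|q|<1$. Take $n$ independent standard Gaussian pairs $(y_j,y_j')$ with correlation $q$. The orthonormal frame of $y,y'$ is uniform and independent of their Gram matrix, and we use it to represent $u,u'$ in the eigenbasis. With probability tending to one, independently of the frame, $y/\sqrt n$ and $y'/\sqrt n$ are within $o(1)$ of $u$ and $u'$.

Extend $P$ to a bounded continuous function with $\inf P>|t|$. Compare the law of the pairs with that of independent pairs with inverse covariance
\[
\begin{pmatrix}P(\lambda_j)&-t\\-t&P(\lambda_j)\end{pmatrix}.
\]
On the event in question, $1/n$ times the logarithm of the density ratio converges to $\Gamma$ plus (\ref{test}). This bounds the exponential rate of the event. The same argument for $u$ alone, with $P=1/g$, bounds the rate by $\Gamma/2$ for every $q$. The rate is thus at most $\Gamma+E_\theta(q)$, a contradiction.
\end{proof}

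\subsection{Smooth weights}

\begin{lemma}\label{l:weight}
For small $\omega>0$ there are weights $w(s,X)\in(0,1)$ with the following properties for large $n$. They hold uniformly over $s,s'\in\R^n$ with bounded entries and squared norms $n+o(n)$.
\begin{enumerate}
\item[(i)] All partial derivatives of $w$ in $X$ of order at most three have modulus at most $C_\omega w$.
\item[(ii)] $w\le e^{-n/\omega}$ unless $|X^Ts|^2\ge n(\int\lambda g-\omega)$.
\item[(iii)] For Gaussian $X$,
\[
\E w(s,X)\ge e^{n(\Gamma/2-\omega)},\qquad
\E w(s,X)w(s',X)\le e^{n(\Gamma+e(s\cdot s'/n)+\omega)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\ell$ and $\tau\le\omega$ from lemma \ref{l:gauss}(ii), applied with $\omega/2$. Let
\[
\mathcal X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad y_0=(s,0),
\]
so that $|\mathcal X^jy_0|^2=s^T(XX^T)^js$. Fix a large $T$. A \emph{certificate} is a sequence $y_1,\dots,y_\ell\in\R^{n+p}$ with entries in $T^{-2}\mathbb Z\cap[-T,T]$ and with $\big||y_j|^2/n-\int\lambda^jg\big|\le\tau/2$. Its loss is
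\[
\mathcal L(y)=\sum_{j=1}^\ell\sum_{l=1}^{n+p}\chi\big((\mathcal Xy_{j-1}-y_j)_l\big),\qquad \chi(x)=\frac{x^2}{1+x^2}.
\]
Define
\[
w=\frac Y{1+Y},\qquad Y=\sum_y\exp\big(K(nT^{-3}-\mathcal L(y))\big).
\]
The derivatives of each loss are bounded, which gives (i). If some loss is at most $nT^{-3}$, then $w\ge1/2$. There are at most exponentially many certificates, so for large $K$ we have $w\le e^{-n/\omega}$ unless some loss is at most $2nT^{-3}$.

For a certificate with loss at most $2nT^{-3}$, at most $4nT^{-3}$ indices have a residual of modulus above $1$. They carry squared norm at most $4n/T$ in each $y_j$. The other residuals have total square at most $4nT^{-3}$. The case $j=1$ proves (ii).

For the first bound in (iii), condition on $\|X\|\le3$ and on $s/|s|$ being $(\ell,\tau/4)$-tuned. This event is invariant under rotations of $\R^p$ and under rotations of $\R^n$ that fix $s$. The coordinates of $\mathcal X^jy_0$ therefore have conditional sixth moments at most $C_\ell$. With conditional probability at least $1/2$, clipping and rounding these vectors causes squared error at most $C_\ell nT^{-4}$. For large $T$ this gives a certificate with loss at most $nT^{-3}$. Now use lemma \ref{l:gauss}(i).

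For the second bound we may assume $\|X\|\le C$, and that both $s$ and $s'$ have certificates with loss at most $2nT^{-3}$. Delete a fraction $8T^{-3}$ of the rows and of the columns of $X$, including all indices with a large residual. The restricted certificates satisfy the recursion for the restricted matrix up to errors of norm $C\sqrt{n/T}$. For large $T$, after normalization, both restricted vectors are therefore $(\ell,\tau)$-tuned. Their overlap differs from $s\cdot s'/n$ by $O(T^{-3})$. For each deleted set the remaining matrix is Gaussian, and there are at most $e^{\omega n/4}$ such sets. Lemma \ref{l:gauss}(ii) completes the proof.
\end{proof}

\subsection{Proof of (\ref{second})}

An upper semicontinuous function is a decreasing limit of continuous ones. By compactness, we can choose continuous $e_c\ge E_{\theta_c}$ for which (\ref{crit}), (\ref{loc1}) and (\ref{loc2}) remain true. For small $t\ge0$ it follows that
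\begin{equation}\label{sup}
\sup_\pi\Big[td\sum_cq_c-I(\pi)+d\sum_ce_c(q_c)\Big]\le\frac{dt^2}2\sum_cv_c+Ct^3 .
\end{equation}

Replace $\Omega$ by a subset of size $e^{NS+o(N)}$ whose members share one empirical law, within $o(1)$ of $\rho$. Put $w(\sigma)=\prod_cw(s_c,X_c)$ and
\[
Z_1=\sum_{\sigma\in\Omega}w(\sigma),\qquad
Z_2(t)=\sum_{\sigma,\sigma'\in\Omega}w(\sigma)w(\sigma')e^{ts\cdot s'}.
\]

Replace the vectors $\Phi(\xi_i^\mu)$ one at a time by standard Gaussian vectors. The first two moments agree. By lemma \ref{l:weight}(i) and Taylor's formula, each replacement changes $\E w(\sigma)$ and $\E w(\sigma)w(\sigma')$ by a factor $1+O(N^{-3/2})$. The total factor is $e^{O(\sqrt N)}$, and in the Gaussian model the channels are independent.

Put $S'=S+\frac d2\sum_c\Gamma_c$ and $V=n\sum_cv_c$. Counting pairs by their joint empirical law, lemma \ref{l:weight}(iii) and (\ref{sup}) give
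\[
\E Z_1\ge e^{NS'-C\omega N},\qquad
\E Z_2(t)\le e^{2NS'+Vt^2/2+C(t^3+\omega)N}.
\]

Fix a small $t>0$ and any $\omega\le t^3$. The Paley-Zygmund inequality, with $Z_1^2=Z_2(0)$, gives $Z_1\ge\E Z_1/2$ with probability at least $e^{-C\omega N}$. Remove the less likely events that (F1) fails or that $Z_2(t)>e^{C'\omega N}\E Z_2(t)$. On what remains, the law $\nu=w/Z_1$ satisfies
\begin{equation}\label{two}
\ln\langle e^{ts\cdot s'}\rangle\le\frac{Vt^2}2+Ct^3N,\qquad
\langle s^TW^\theta s\rangle\ge V-CtN ,
\end{equation}
and $\tr(W^\theta)^2\le V+CtN$. Here $s,s'$ are independent samples. The second inequality in (\ref{two}) follows from lemma \ref{l:weight}(ii).

It remains to identify the correlations of $\nu$. For a power series $G(x)=\sum_\beta G_\beta x^\beta$, summed over multi-indices, Cauchy-Schwarz gives
\begin{equation}\label{fock}
\langle G(\sqrt t\,s)\rangle^2\le\langle e^{ts\cdot s'}\rangle\sum_\beta\beta!\,G_\beta^2 .
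\end{equation}
For $G=e^{z\cdot x}$ the sum is $e^{|z|^2}$. Take $z=\eta\sqrt t\,y$ with $|y|^2\le N$. Then $\nu(y\cdot s\ge\eta N)\le\exp(-t\eta^2N/2+Ct^2N)$, so $\nu$ is $\eta$-diffuse if $t\ll\eta^2$.

For $G=e^{x^TAx/2}$, with $A$ symmetric and $\|A\|<1$, the sum is $\det(1-A^2)^{-1/2}$, as one sees in an eigenbasis of $A$. Take $A=tB$ with $B=W^\theta+\sqrt t\,U$, where $U$ is symmetric and $\|U\|\le1$. Jensen's inequality, (\ref{two}) and (\ref{fock}) give
\[
\langle s^TBs\rangle\le\tfrac12V+\tfrac12\tr B^2+CtN\le V+\sqrt t\,\tr UW^\theta+CtN .
\]
Subtracting the second inequality in (\ref{two}) leaves
\[
\langle s^TUs\rangle\le\tr UW^\theta+C\sqrt t\,N .
\]
With $U=NM/L$ this shows $Z\le CL\sqrt t$, which is at most $\eta/4$ for small $t$. The event on which this holds has probability at least $e^{-C\omega N}$, and $\omega$ can be taken arbitrarily small. This proves (\ref{second}). \qed

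\end{document}
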